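# Sharp limits of repeated lasso screening at nondecreasing likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract:** Repeated lasso screening refits the lasso on the variables kept by the previous fit. It has been recommended, together with the constrained minimum criterion, for cutting a model down to a size that best subset selection can handle. We determine how much it can remove when no round lowers the likelihood and the Gram matrix of the first model has eigenvalues in $[1-\delta,1+\delta]$. Over all such designs, responses and penalties, the least number of rounds that can halve a model is $e^{\pi^2/(2\delta)}$, up to universal constant factors. If $\delta\to0$ and $\delta\log m\to\tau$, the largest fraction that $m$ rounds can remove is asymptotic to $\delta^2\sec^2(\tau/\pi)$ for $\tau<\pi^2/2$, and tends to one for $\tau>\pi^2/2$. The matching examples use specially constructed designs, responses and penalties.

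**MSC 2010 subject classifications:** Primary 62J07; secondary 62J05, 15A60.

**Keywords:** Constrained minimum criterion; Relaxed lasso; Variable screening; Triangular truncation.

## 1 Introduction

Suppose that variables are to be selected in the regression model

$$y=X\beta+\varepsilon,$$

where $X$ is $n\times p$ and the intercept has been removed by centering. The lasso of Tibshirani (1996) selects the support of a minimizer of

$$\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1. \tag{1}$$

The constrained minimum criterion (CMC) of Tsao (2019) takes the smallest support among the lasso fits whose Gaussian likelihood exceeds a given level. That model may still be large. Tsao (2019, end of Section 2.2) therefore suggests screening the surviving variables again and again, until best subset selection becomes affordable. The effect of the repetition is not analysed there.

A large enough penalty removes every variable, so some restriction is needed. We ask how far a lasso model can be improved by rounds that each keep the likelihood at least as high as before. One such round is the relaxed lasso of Meinshausen (2007). The CMC gives such a round when its level is set to the likelihood of the previous fit.

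Any progress must come from variables leaving the lasso path as the penalty decreases [Efron et al. (2004)]. Conditions for monotone paths are studied there and in Hastie et al. (2007). Mousavi, Maleki and Baraniuk (2013) show that the model size is asymptotically monotone for independent Gaussian designs. In the other direction, Mairal and Yu (2012) construct paths with exponentially many segments. These results concern a single path, and we know of no sharp result for repeated screening.

Let the Gram matrix of the first model have eigenvalues in $[1-\delta,1+\delta]$. The usual counting argument based on the optimality conditions [e.g., Zhang and Huang (2008)] shows that one round removes a fraction $O(\delta^2)$ of the variables. Iterating it shows that halving the model takes at least of order $\delta^{-2}$ rounds.

We prove that the correct order is $e^{\pi^2/(2\delta)}$ (Theorem 2.2). The transition is abrupt as $\delta\to0$ (Theorem 2.3). For fixed $\tau<\pi^2/2$, as many as $e^{\tau/\delta}$ rounds remove only a constant multiple of what one round can remove, and we find that constant. For $\tau>\pi^2/2$, they can remove almost everything. Only the columns of the first model enter the assumptions, so $p$ may exceed $n$.

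The proofs connect screening with the angle through which a Cholesky factor can turn a vector. Several tools are borrowed. The logarithmic growth of triangular truncation goes back to Kwapień and Pełczyński (1970), with sharp constants in Angelos, Cowen and Narayan (1992) and Mathias (1993). Its effect on Cholesky factors was studied by Drmač, Omladič and Veselić (1994) and Edelman and Mascarenhas (1995). We also use the variational Rademacher–Menshov argument [Lewko and Lewko (2012)] and Toeplitz matrices with Fisher–Hartwig symbols [Böttcher and Silbermann (1999)].

Section 2.1 proves the bound on the fraction removed. Section 2.2 constructs the matching examples. Section 3 discusses the scope of the results.

## 2 Repeated lasso screening for variable selection

Let $\beta_0\ne0$ minimize (1) with penalty $\lambda_0>0$. Write $S_0$ for its support and $N=|S_0|$. From now on $X$ contains only the columns in $S_0$. Norms are Euclidean or spectral. We assume

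$$A=X^TX=I+E,\qquad \|E\|\le\delta<1. \tag{2}$$

> *Repeated lasso screening: for penalties $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_m\ge0$, let $\beta_i$ minimize (1) with $\lambda=\lambda_i$ among vectors supported on $S_{i-1}$, and let $S_i$ be the support of $\beta_i$.*

The penalties may depend on the data in any way. The vector $\beta_{i-1}$ is the lasso fit on $S_{i-1}$ at $\lambda_{i-1}$, and the residual sum of squares increases strictly with the penalty while the fit is nonzero. Hence $\lambda_i\le\lambda_{i-1}$ holds exactly when round $i$ does not lower the likelihood.

Let $F(\delta,m)$ be the supremum of the removed fraction $1-|S_m|/N$ over all designs satisfying (2), all responses and all such penalties. It is nondecreasing in $m$. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

### 2.1 An upper bound for the fraction of variables removed

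Let $P_S$ be the coordinate projection onto $S$, and put $D_i=S_{i-1}\setminus S_i$ and $Q_i=P_{S_0\setminus S_i}$. Let $B_i$ be the inverse of the principal submatrix of $A$ on $S_{i-1}$, padded with zeros. Then

$$\|B_i-P_{S_{i-1}}\|\le\delta/(1-\delta). \tag{3}$$

Set $\theta=(\delta/\pi)\log m$. In the next two lemmas we assume $\delta\le1/10$ and $\theta\le\pi/2$, and we fix $1\le r\le m$.

**Lemma 2.1** *The matrix $G=\sum_{i=1}^rP_{D_i}B_i+B_{r+1}$ satisfies*

$$v^TGv\ge(\cos\theta-C\delta)\|v\|^2\quad\text{for all }v. \tag{4}$$

*If $l\le r$ and $v$ is supported on $S_l$, then*

$$\|Q_lGv\|\le(1+C\delta)\|Q_lEB_{l+1}v\|. \tag{5}$$

**Proof.** Order the variables in the $q=r+1$ blocks $S_r,D_r,\dots,D_1$. For a symmetric matrix $Y$, let $\mathcal T(Y)$ be the skew-symmetric matrix with blocks $\operatorname{sgn}(a-b)Y_{ab}$.

We first recall the bound of Mathias (1993) for $\mathcal T$. With $\omega_j=(2j-1)\pi/q$,

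$$\operatorname{sgn}(k)=\frac1q\sum_{j=1}^q\cot(\omega_j/2)\sin(k\omega_j),\qquad |k|<q.$$

Indeed, $\cot(\omega/2)\sin k\omega=1+2\sum_{l=1}^{k-1}\cos l\omega+\cos k\omega$ for $k\ge1$, and $\sum_j\cos l\omega_j=0$ for $0<l<q$. The matrix with blocks $\sin((a-b)\omega)Y_{ab}$ is the entrywise imaginary part of a unitary conjugate of $Y$, so its norm is at most $\|Y\|$. Using $\cot x\le1/x$ on $(0,\pi/2]$, we obtain

$$\|\mathcal T(Y)\|\le\frac4\pi\sum_{j\le q/2}\frac{\|Y\|}{2j-1}\le\frac2\pi(\log q+2)\|Y\|. \tag{6}$$

Let $H=\log A$, so that $\|H\|\le\delta+\delta^2$. Solve

$$U'=\tfrac12U\,\mathcal T(U^THU),\qquad U(0)=I.$$

The solution stays orthogonal and hence exists on $[0,1]$. With $Y=U^THU$, the matrix $L(t)=e^{tH/2}U(t)$ satisfies

$$L'=\tfrac12L\{Y+\mathcal T(Y)\},\qquad L(0)=I.$$

The matrix in braces is block lower triangular, and so $L(t)$ is too. The block diagonal part $\Lambda$ of $L$ satisfies $\|\Lambda'\|\le\frac12\|\Lambda\|\|H\|$, which gives $\|\Lambda(1)-I\|\le C\delta$.

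At $t=1$ we have $A=LL^T$. Each $S_{i-1}$ is a leading set of blocks whose last block is $D_i$. Therefore $P_{D_i}B_i=P_{D_i}\Lambda^{-T}L^{-1}$, and likewise for the block $S_r$. Thus

$$G=\Lambda^{-T}L^{-1}=\Lambda^{-T}U^TA^{-1/2},\qquad \|G-U^T\|\le C\delta.$$

For a unit vector $v$, (6) shows that the curve $U(t)v$ on the unit sphere has length at most

$$\pi^{-1}(\log q+2)(\delta+\delta^2)\le\theta+4\delta<\pi.$$

Hence $v^TU(1)v\ge\cos(\theta+4\delta)$, and (4) follows.

For (5), put $u=B_{l+1}v$, so that $Au=v+Q_lEu$. For $i\le l$ we have $B_iAu=u$, which vanishes on $D_i$. Thus $Q_lGAu=0$, that is, $Q_lGv=-Q_lGQ_lEu$. Now use $\|G\|\le1+C\delta$. ∎

The second lemma will control variables that change sign and stay in the model. For a sequence of vectors $v=(v_1,\dots,v_r)$, set $v_{r+1}=0$ and

$$V(v)^2=\sum_j\max\sum_k(v_{i_k,j}-v_{i_{k+1},j})^2.$$

The maximum is over $1\le i_1<i_2<\dots\le r+1$, separately for each coordinate $j$. Then $V$ is a norm and $V(v)^2\le4\sum_i\|v_i\|^2$. We write $Ev$ for the sequence $(Ev_i)$.

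**Lemma 2.2** *If the increments $w_i=v_i-v_{i+1}$ satisfy $w_i^TAw_k=0$ for $i\ne k$, then $V(Ev)\le C\|v_1\|$.*

**Proof.** The dyadic intervals in $\{1,\dots,r\}$ have $\ell=1+\lfloor\log_2r\rfloor$ different lengths. Every interval is a disjoint union of at most $2\ell$ of them, and disjoint intervals use different ones. By the Cauchy–Schwarz inequality and then orthogonality,

$$V(Ev)^2\le2\ell\sum_{J\text{ dyadic}}\Big\|E\sum_{i\in J}w_i\Big\|^2\le\frac{2\ell^2\delta^2}{1-\delta}\,v_1^TAv_1.$$

Finally, $\delta\ell\le C$ because $\theta\le\pi/2$. ∎

**Theorem 2.1** *If $0<\delta<1$ and $\theta=(\delta/\pi)\log m\le\pi/2$, then*

$$(\cos\theta-C\delta)\sqrt{F(\delta,m)}\le\delta+C\delta^2\log(1/\delta). \tag{7}$$

**Proof.** Taking $C\ge10$, we may assume $\delta\le1/10$. Rounds with $\lambda_i=\lambda_{i-1}$ change nothing, and deleting them only increases $\cos\theta$. So we may assume that every $\Delta_i=\lambda_{i-1}-\lambda_i$ is positive. Let $f$ be the removed fraction, and put

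$$z_i=\operatorname{sgn}(\beta_i),\qquad x_i=\frac{\beta_i-\beta_{i-1}}{\Delta_i},\qquad e=Ez_0,\qquad \rho=\sqrt{fN}+\delta\log(1/\delta)\sqrt N.$$

*Step 1: one round.* The vector $g_i=X^T(y-X\beta_i)$ equals $\lambda_iz_i$ on $S_i$. Its entries on $S_{i-1}$ are at most $\lambda_i$ in absolute value. Hence

$$x_i=B_i(z_{i-1}+\nu_i),\qquad \nu_i=P_{S_{i-1}}(\lambda_iz_{i-1}-g_i)/\Delta_i. \tag{8}$$

Let $J_i\subset S_i$ be the set of variables that change sign in round $i$. Say that $j$ *crosses* in round $i$ if $j\in D_i\cup J_i$. If $j$ does not cross, then $\nu_{ij}=0$. If it crosses, then $z_{i-1,j}\nu_{ij}\ge0$ and $z_{i-1,j}x_{ij}<0$, so

$$z_{i-1,j}(Ex_i)_j=1+|\nu_{ij}|+|x_{ij}|. \tag{9}$$

In particular $x_i^T\nu_i\le0$, and so $(1-\delta)\|x_i\|^2\le x_i^Tz_{i-1}$. On $J_i$ we have $|\nu_{ij}|=2\lambda_i/\Delta_i$, so the right side of (9) is at least $\lambda_{i-1}/\Delta_i$. It follows that

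$$\|x_i\|\le\frac{\sqrt N}{1-\delta},\qquad \|\nu_i\|\le2\delta\sqrt N,\qquad \sqrt{|J_i|}\le2\delta\sqrt N\,\frac{\Delta_i}{\lambda_{i-1}}. \tag{10}$$

*Step 2: sign changes.* Let $r$ be the first index with $\lambda_r\le\delta^2\lambda_0$, or $r=m$ if there is none. Then $\sum_{i\le r}\Delta_i/\lambda_{i-1}\le1+2\log(1/\delta)$. With $\phi_i=2P_{J_i}z_{i-1}$, we obtain from (3), (8) and (10) that

$$\sum_{i\le r}\|\phi_i\|\le C\rho,\qquad \|z_i-z_0\|+\|x_i-z_0\|\le C\rho\quad(1\le i\le r). \tag{11}$$

Let $z^*$ equal $z_{i-1}$ on $D_i$ for $i\le r$, and $z_r$ on $S_r$. On $S_{i-1}$ we have $z_{i-1}=z^*+\sum_{l=i}^r\phi_l$. Therefore

$$x_i=B_iz^*+\sum_{l=i}^rB_i\phi_l+B_i\nu_i,\qquad i\le r. \tag{12}$$

We claim that

$$W:=\Big(\sum_{i\le r}\|\nu_i\|^2\Big)^{1/2}\le C\rho. \tag{13}$$

By (9), the numbers $(Ex_i)_j$ alternate in sign over the successive crossings of $j$, and exceed $|\nu_{ij}|$ in absolute value. Thus $W\le V(Ex)$. We bound $V(Ex)$ term by term in (12).

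The matrices $B_iA$ are orthogonal projections onto nested subspaces for the inner product defined by $A$. So Lemma 2.2 applies to the sequence $(B_i-B_{r+1})z^*$, whose first term has norm at most $C\rho$ by (3). The constant sequence $B_{r+1}z^*$ contributes at most $2\delta\sqrt N$.

For each $l$, Lemma 2.2 also applies to the sequence $\mathbf 1_{\{i\le l\}}B_i\phi_l$, which contributes at most $C\|\phi_l\|$. The sequence $B_i\nu_i$ contributes at most $2\delta W/(1-\delta)\le W/4$. Altogether $W\le C\rho+W/4$, which proves (13).

*Step 3: variables removed by round $r$.* Put $D=S_0\setminus S_r$ and $u=P_Dz^*$, so that $z^*=u+z_r$ and $\|u\|^2=|D|$. By (12),

$$\sum_{i\le r}P_{D_i}x_i=Q_rGu+Q_rGz_r+\sum_{l\le r}Q_lG\phi_l+\sum_{i\le r}P_{D_i}B_i\nu_i.$$

By Step 1, the left side has nonpositive inner product with $u$. The four terms on the right behave as follows.

1. The first has inner product at least $(\cos\theta-C\delta)|D|$ with $u$, by (4).
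2. The second has norm at most $\|P_De\|+C\delta\rho$, by (5) and $\|B_{r+1}z_r-z_0\|\le C\rho$.
3. The third has norm at most $C\delta\rho$, by (5) and (11).
4. The fourth is within $2\delta W\le C\delta\rho$ of $\sum_iP_{D_i}\nu_i$, by (3) and the disjointness of the $D_i$. The latter vector has nonnegative inner product with $u$.

Consequently,

$$\sqrt{|D|}\cos\theta\le\|P_De\|+C\delta\rho. \tag{14}$$

*Step 4: variables removed later.* Let $D'=S_r\setminus S_m$. If $D'$ is not empty, then $\lambda_r\le\delta^2\lambda_0$, and (10) gives

$$\|P_{D'}\beta_r\|\le\|\beta_r-\beta_m\|\le2\lambda_r\sqrt N.$$

The vector $\bar x=(\beta_r-\beta_0)/(\lambda_0-\lambda_r)$ is a convex combination of $x_1,\dots,x_r$, so $\|\bar x-z_0\|\le C\rho$. On $D'$, the optimality conditions give

$$(\lambda_0-\lambda_r)E\bar x=(\lambda_0z_0+\beta_0)-\lambda_rz_r-\beta_r.$$

Each entry of $\lambda_0z_0+\beta_0$ is at least $\lambda_0$ in absolute value. Hence

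$$\sqrt{|D'|}\le\|P_{D'}E\bar x\|+3\delta^2\sqrt N\le\|P_{D'}e\|+C\delta\rho. \tag{15}$$

The sets $D$ and $D'$ are disjoint and have $fN$ elements in total. So (14) and (15) yield

$$\sqrt{fN}\cos\theta\le\|e\|+C\delta\rho\le\delta\sqrt N+C\delta\rho.$$

Substituting the definition of $\rho$ gives (7). ∎

### 2.2 Examples that attain the bound

The next lemma turns a complex triangular matrix into a regression problem.

**Lemma 2.3** *Let $L$ be a complex lower triangular matrix of order $q>m$, with unit diagonal and $\|LL^*-I\|\le\delta$. Suppose $v=Lw$ has no zero entry, and $\operatorname{Re}(v_k\bar w_k)<0$ for the last $m$ indices $k$. Let $f$ be the proportion of $\|v\|^2$ contributed by these indices.*

*For every $\epsilon>0$ there are a real design satisfying (2), with centered columns of unit length, and penalties $\lambda_0>\dots>\lambda_m>0$ such that screening removes a fraction at least $f-\epsilon$ on a nonempty open set of responses.*

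**Proof.** Write $\mathcal A=LL^*$. Let $u^{(k)}$ be supported on the indices up to $k$ and solve $\mathcal Au^{(k)}=v$ on those indices. Triangularity gives

$$u^{(k)}_k=w_k,\qquad(\mathcal Au^{(k-1)})_k=v_k-w_k. \tag{16}$$

Regard each copy of $\mathbb C$ as a real plane, with an orthonormal basis in which $v_k$ has positive coordinates. For the last $m$ indices, $v_k$ and $-w_k$ form an acute angle. There we choose the positive quadrant to have the same bisector as this angle, so that $w_k$ has negative coordinates. In these bases, $\mathcal A-I$ becomes a real symmetric matrix $(\mathcal E_{ab})$ of order $2q$ and norm at most $\delta$.

For a large $K$, replace each real coordinate $v_a$ by $\sqrt{n_a/K}$, where $n_a=1+\lceil Kv_a^2\rceil$. Each complex entry moves by at most $2/\sqrt K$. Recompute $w=L^{-1}v$. For large $K$, its last $m$ entries still have negative coordinates.

Create a group of $n_a\ge2$ variables for each $a$. Give $A$ a unit diagonal, entries $\mathcal E_{ab}/\sqrt{n_an_b}$ between groups $a\ne b$, and off-diagonal entries $\mathcal E_{aa}/(n_a-1)$ within group $a$. On the normalized group indicators, $A$ acts as $I+\mathcal E$. Its other eigenvalues are $1-\mathcal E_{aa}/(n_a-1)$. Thus (2) holds, and we choose $X$ with centered columns and $X^TX=A$. The all-ones vector $\mathbf 1$ corresponds to $\sqrt K\,v$.

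Let $D_i$ consist of the two groups belonging to the $i$th index from the end, and define $S_i$ and $B_i$ accordingly. Put $x_i=\frac12(B_i+B_{i+1})\mathbf 1$. By (16),

$$Ax_i=1\ \text{ on }S_i,\qquad x_i<0\ \text{ and }\ Ax_i>1\ \text{ on }D_i.$$

Start from $\lambda_m=1$ and $\beta_m=P_{S_m}\mathbf 1$, and define backwards

$$\beta_{i-1}=\beta_i-\Delta_ix_i,\qquad\lambda_{i-1}=\lambda_i+\Delta_i.$$

Here $\Delta_i>0$ is so small that $\beta_{i-1}>0$ on $S_{i-1}$ and $\Delta_i\|Ax_i\|_\infty<1$. Choose $y$ with $X^Ty=A\beta_0+\lambda_0\mathbf 1$.

By induction, $X^T(y-X\beta_i)$ equals $\lambda_i$ on $S_i$ and lies in $(0,\lambda_i)$ on $D_i$. So the $\beta_i$ are the successive lasso fits. The inequalities are strict, so the supports do not change under small perturbations of $y$. The removed fraction tends to $f$ as $K\to\infty$. ∎

For $\alpha>0$ and $0<s\le1$, let $L_{\alpha,s}$ be a lower triangular Toeplitz matrix formed from the Taylor coefficients of

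$$\psi(\zeta)=(1-s\zeta)^{-\mathrm i\alpha}.$$

It has unit diagonal, and its inverse is formed in the same way from $1/\psi$. In the unit disc $|\arg(1-s\zeta)|<\pi/2$, so $|\psi|^{\pm2}\le e^{\pi\alpha}$. The norm of a Toeplitz matrix is at most the supremum of the modulus of its symbol. Hence, whatever the order of the matrix,

$$\|L_{\alpha,s}L_{\alpha,s}^*-I\|\le e^{\pi\alpha}-1. \tag{17}$$

Let $M(\delta)$ be the least $m$ for which $|S_m|\le N/2$ is possible under (2).

**Theorem 2.2** *For all $0<\delta<1$,*

$$c\,e^{\pi^2/(2\delta)}\le M(\delta)\le12\,e^{\pi^2/(2\delta)}.$$

**Proof.** Suppose $m$ rounds halve a model. If $\theta>\pi/2$, the lower bound is immediate. Otherwise (7) gives $1-2\theta/\pi\le\cos\theta\le C\delta$, and so $\log m\ge\pi^2/(2\delta)-C$.

For the upper bound, put

$$\alpha=\pi^{-1}\log(1+\delta)<0.23,\qquad k_0=\lceil e^{\pi/(2\alpha)}\rceil.$$

Since $1/\log(1+\delta)\le1/\delta+1/2$, we have $k_0\le12e^{\pi^2/(2\delta)}$.

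Take $L=L_{\alpha,1}$, with indices starting at zero, and $w=\mathbf 1$. The entries of $v=Lw$ are the Taylor coefficients of $(1-\zeta)^{-1-\mathrm i\alpha}$, namely

$$v_k=\prod_{l=1}^k\Big(1+\frac{\mathrm i\alpha}l\Big).$$

Their moduli increase strictly, and $1\le|v_k|^2\le e^{\alpha^2\pi^2/6}<1.1$. Since $x-x^3/3\le\arctan x\le x$ for $x\ge0$, their arguments satisfy

$$\alpha\log k<\sum_{l=1}^k\arctan(\alpha/l)\le\alpha(1+\log k),\qquad k\ge1. \tag{18}$$

For $k_0\le k\le k_0^2$ the argument lies in $(\pi/2,3\pi/2)$, so $\operatorname{Re}v_k<0$.

Apply Lemma 2.3 with $q=k_0+m$. Because the moduli increase strictly, the resulting example removes more than a fraction $m/(m+k_0)$. Thus

$$F(\delta,m)>\frac m{m+k_0}\qquad\text{for }1\le m\le k_0^2-k_0. \tag{19}$$

The choice $m=k_0$ completes the proof. ∎

The same exponential governs screening with no limit on the number of rounds.

**Corollary 2.1** *Under (2), the least size $N$ of a model that can be halved by some number of rounds lies between $c\,e^{\pi^2/(2\delta)}$ and $C\delta^{-2}e^{\pi^2/(2\delta)}$.*

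**Proof.** A round that removes nothing can be deleted without changing later fits. So at most $N$ rounds are needed, and $N\ge M(\delta)$.

For the upper bound, use the last example with $q=5k_0$ and $m=3k_0$. By (18), the last $m$ entries of $v$ have arguments in $[\pi/2+\alpha/2,\pi]$. In the bases of Lemma 2.3, the coordinates of the corresponding $w_k$ are therefore at most $-\sin(\alpha/4)<-\alpha/5$.

For $k\ge1$, the $k$th Taylor coefficient of $(1-\zeta)^{\mathrm i\alpha}$ has modulus $\alpha|v_{k-1}|/k\le2\alpha/k$. So the absolute row sums of $L^{-1}$ are less than 8, and rounding changes each $w_k$ by at most $16/\sqrt K$. Hence $K=(100/\alpha)^2$ is large enough.

Each index then contributes between $K$ and $1.1K+4$ variables. More than half of the variables are removed, and $N\le Ck_0/\delta^2$. ∎

Finally, we show that the leading terms of (7) are exact.

**Theorem 2.3** *Let $\delta\to0$ and $\delta\log m\to\tau$. Then*

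$$\frac{F(\delta,m)}{\delta^2}\to\sec^2(\tau/\pi)\quad\text{if }0\le\tau<\frac{\pi^2}2,\qquad F(\delta,m)\to1\quad\text{if }\tau>\frac{\pi^2}2.$$

**Proof.** If $\tau>\pi^2/2$, then $m/k_0\to\infty$, and we apply (19) with $\min(m,k_0^2-k_0)$ rounds. If $\tau<\pi^2/2$, Theorem 2.1 gives the upper limit. It remains to match it. Fix $\epsilon\in(0,1/2)$.

For $\tau=0$ one round suffices. Apply Lemma 2.3 with $q=2$, subdiagonal entry $(1-\epsilon)\delta$ and $w=(1,-\epsilon\delta)^T$. Then $v=(1,(1-2\epsilon)\delta)^T$, and we let $\epsilon\to0$.

For $\tau>0$, let $L=L_{\alpha,s}$ have order $m$, with

$$\alpha=(1-\epsilon)\delta/\pi,\qquad s=1-(\delta m)^{-1}.$$

Then $\psi(1)=(\delta m)^{\mathrm i\alpha}\to e^{\mathrm i\vartheta}$, where $\vartheta=(1-\epsilon)\tau/\pi\in(0,\pi/2)$. Also $|\psi'|\le2\alpha\delta m$ on the closed unit disc.

Let $u$ be the unit vector with entries proportional to $\sin\{\pi k/(m+1)\}$, $1\le k\le m$. When extended by zeros, $u$ is within $\pi/m$ of its shift. Parseval's identity therefore gives

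$$\|Lu-\psi(1)u\|+\|L^*u-\overline{\psi(1)}\,u\|=O(\delta^2).$$

Together with (17), this shows that $\Gamma=LL^*-I$ satisfies

$$\|\Gamma u\|=O(\delta^2),\qquad\|\Gamma\|\le(1-\epsilon)\delta+O(\delta^2).$$

Fix $t>\cot\vartheta$, so that $b=e^{\mathrm i\vartheta}(1+\mathrm it)$ has negative real part. Put $a=(1-\epsilon)\delta/t$ and

$$d=a(bu-Lu)=\mathrm ie^{\mathrm i\vartheta}(1-\epsilon)\delta\,u+o(\delta).$$

Define

$$\tilde L=\begin{pmatrix}1&0\\ d&L\end{pmatrix},\qquad w=\begin{pmatrix}1\\ au\end{pmatrix},\qquad v=\tilde Lw=\begin{pmatrix}1\\ abu\end{pmatrix}.$$

The last $m$ entries satisfy $\operatorname{Re}(v_k\bar w_k)=a^2u_k^2\operatorname{Re}b<0$. Moreover,

$$\tilde L\tilde L^*-I=\begin{pmatrix}0&d^*\\ d&\Gamma+dd^*\end{pmatrix}.$$

Up to an error of norm $o(\delta)$, this matrix is a direct sum of two blocks. One acts on the span of the first coordinate and $u$, and has eigenvalues $\pm(1-\epsilon)\delta$. The other is the compression of $\Gamma$ to $u^\perp$. So the norm is at most $\delta$ for small $\delta$, and Lemma 2.3 applies. It gives

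$$\liminf\frac{F(\delta,m)}{\delta^2}\ge\frac{a^2|b|^2}{\delta^2}=(1-\epsilon)^2(1+t^{-2}).$$

Let $t\downarrow\cot\vartheta$ and then $\epsilon\downarrow0$. ∎

## 3 Concluding remarks

Theorem 2.1 holds for every response, so it limits every tuning rule whose rounds do not lower the likelihood. The examples show that it is sharp for this class of rules. Their responses and penalties are specially chosen. We do not claim that the CMC's choice of the smallest subset would follow the same sequence, or that the examples are typical of sparse Gaussian models. We have not evaluated the constant $c$ in Theorem 2.2.

Even beyond the threshold, the removed variables must have small coefficients on average. For $j\in S_{i-1}$, the value $\beta_{ij}$ is $(X^Ty-E\beta_i)_j$ soft-thresholded at $\lambda_i$. Hence $|\beta_{ij}|\ge|\beta_{i-1,j}|-\Delta_i|(Ex_i)_j|$. Summing over the rounds and using the first bound in (10), which holds for all $\delta<1$, gives

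$$\|P_{S_0\setminus S_m}\beta_0\|\le\frac{\delta}{1-\delta}\lambda_0\sqrt N\qquad\text{for every }m.$$

The theorems do not cover rounds that lower the likelihood. Such rounds can occur if the CMC level is recomputed each time, with the current subset treated as the full model. For that version there is a cruder bound. The least squares fit on $S_0$ is $\beta_0+\lambda_0A^{-1}z_0$. So deleting any fraction $f$ of the variables raises the least squares residual sum of squares by at least

$$(1-\delta)\lambda_0^2N\Big(\sqrt f-\frac\delta{1-\delta}\Big)_+^2.$$

A CMC step with threshold $\kappa_i$ and variance estimate $\hat\sigma_i^2$ raises it by at most $\kappa_i\hat\sigma_i^2$, whether the step uses the lasso or best subset selection. Therefore

$$\sqrt f\le\frac\delta{1-\delta}+\Big\{\frac{\sum_i\kappa_i\hat\sigma_i^2}{(1-\delta)\lambda_0^2N}\Big\}^{1/2}.$$

We do not know the sharp dependence on the number of rounds when the penalties may move in both directions.
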